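\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\zint}{\mathbb{Z}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NEXP}{\ensuremath{\mathsf{NEXP}}}
\newcommand{\coNEXP}{\ensuremath{\mathsf{coNEXP}}}
\newcommand{\ZVASS}{$\mathbb{Z}$-VASS}
\newcommand{\ZRM}{$\mathbb{Z}$-RM}

\begin{document}

\title{Affine Integer Vector Addition Systems with States:
  A Trichotomy for Varieties of Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Haase and Halfon proved that reachability in integer vector addition
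  systems with states stays \NP-complete when counters can be
  reset. We extend their theorem to affine updates, and determine how
  far it extends when the monoid generated by the update matrices is
  promised to lie in a fixed variety $\V$, \emph{i.e.}, a class closed
  under submonoids, homomorphic images and finite products. Suppose
  that $(\nat,+)\notin\V$. Reachability and coverability are then
  \NP-complete if all finite monoids in $\V$ are $\cR$-trivial and
  $\V$ omits a member of an explicit sequence of ``countdown
  monoids'', and they are \PSPACE-complete otherwise. If
  $(\nat,+)\in\V$, they are undecidable. The \NP\ upper bound rests on
  a polynomial bound on the length of chains in the matrix monoids
  concerned. We also extend the \coNEXP\ upper bound for inclusion of
  reachability sets from resets to all updates whose matrices generate
  a finite monoid.
\end{abstract}

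\section{Introduction}

An integer vector addition system with states (\ZVASS) is a finite
automaton whose transitions add constants to finitely many counters
with values in $\zint$. Such systems are used to over-approximate
Petri nets, whose own decision problems are far more
expensive. Reachability asks for a run between two given
configurations, and coverability asks for a run whose final counter
values are at least the given ones. Inclusion compares the sets of
counter vectors that two systems can reach. Haase \&
Halfon~\cite{HH14} showed that the first two problems are
\NP-complete and the third is \coNEXP-complete, and that none of this
changes when transitions may reset counters.

A reset is an affine update $\vec v\mapsto A\vec v+\vec b$ in which
$A$ is a diagonal matrix with entries $0$ and $1$. Resets are easy to
handle because the product of the matrices met along a run changes
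only a few times. For other matrices this product may change
exponentially often, even if it takes finitely many values and never
returns to an earlier one. In this paper, we ask which algebraic laws
on the update matrices keep reachability in \NP.

\subsubsection*{Our contribution.}
We answer this question for every variety $\V$ of monoids, by
classifying the systems whose matrices generate a monoid in $\V$
(Theorem~\ref{thm:main}). The \emph{countdown monoid} $C_k$ is
generated by the following $k$ operations on $k$ counters:
\[
  x_i:=x_1+\dots+x_{i-1};\quad x_1:=0;\ \dots;\ x_{i-1}:=0
  \qquad (1\le i\le k).
\]
We call $\V$ \emph{tame} if it omits $(\nat,+)$, its finite members
are $\cR$-trivial, and it omits some $C_k$. For tame $\V$, we construct
in polynomial time an existential Presburger formula for the
reachability relation, so reachability and coverability are
\NP-complete. For every other variety they are \PSPACE-hard. Thus,
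unless $\NP=\PSPACE$, the upper bound extends to no further variety.

Resets belong to the tame variety of idempotent commutative
monoids. The new upper bound also covers, for instance, arbitrary
commuting integer $d\times d$ matrices with $A^{d+1}=A^d$, all matrix
monoids satisfying $xyx=xy$, and the variety generated by any fixed
finite $\cR$-trivial monoid. The dimension and the matrices are always
part of the input. The main step is Theorem~\ref{thm:height}, which
implies that in a tame variety a growing product of $d\times d$
matrices from a finite monoid changes only polynomially often in $d$.

In addition, we show that inclusion is in \coNEXP\ for all systems
with a finite matrix monoid (Theorem~\ref{thm:finite}). This includes
\ZVASS\ with transfers and \ZVASS\ with copies.

\subsubsection*{Related Work.}
The closest work is by Blondin, Haase, Mazowiecki \&
Raskin~\cite{BHMR21}, who reduce systems with a finite matrix monoid
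to plain \ZVASS\ by reading runs backwards. We use this idea
throughout. They observe in their Remark~5.4 that reachability is in
\NP\ whenever paths in the Cayley graph of the monoid visit
polynomially many vertices. What we add is to identify the varieties
for which this holds, and to prove hardness for all others. They also
give Presburger formulas whose size is polynomial in that of the
monoid. For monoids of exponential size, these formulas together
with~\cite{Haa14} decide non-inclusion only in non-deterministic
doubly exponential time.

Blondin \& Raskin~\cite{BR21} prove a trichotomy for classes of
matrices closed under multiplication, renaming of counters and adding
counters. There, every class that contains a matrix other than a reset
is \PSPACE-hard. Varieties give new \NP\ cases because they can
constrain how the matrices of a single system interact. Kucharek \&
Hofman~\cite{KH26} consider systems in which a transition transfers at
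most one counter to another, and obtain \NP\ membership when the graph
of transfers has boundedly many ``bad'' vertices. Their result and ours
are incomparable: their monoids need not be $\cR$-trivial, and our
matrices need not be transfers. Chistikov, Haase \&
Halfon~\cite{CHH18} keep resets but generalize the finite control to
commutative grammars; see Remark~\ref{rem:grammars}.

Two parts of our classification follow readily from the literature.
The \PSPACE\ upper bound combines the reduction of~\cite{BHMR21} with
a recent bound on the entries of finite matrix monoids by Ait El
Manssour \emph{et al.}~\cite{AGLSW26}. Undecidability comes from a
construction by Reichert reproduced in~\cite{HH14}.

Classifying a problem by varieties follows, among others, Beaudry,
McKenzie \& Th\'erien~\cite{BMT92}, who did so for membership in
aperiodic transformation monoids. Exponentially long chains in
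$\cR$-trivial settings are known from Kiselman's
semigroup~\cite{KM09} and from partially ordered
automata~\cite{KMT17}. The countdown monoids are examples in the same
spirit.

\section{Preliminaries}

We fix notation, define the machines and the classes of monoids we
work with, and state the main theorem. We then settle those parts of it
that follow directly from known results.

\subsubsection*{General Notation.}
We write $[n]$ for $\{1,\dots,n\}$, $I$ for the identity matrix and
$\vec e_i$ for the $i$-th unit column vector. Bold letters denote
column vectors, and $u$ denotes a row vector. The Parikh image
$\pi(\gamma)\in\nat^\Sigma$ of a word $\gamma\in\Sigma^*$ counts the
occurrences of each letter. Numbers are written in binary, and
\emph{exponential} means at most $2^{n^{O(1)}}$ for inputs of size
$n$.

\subsubsection*{Presburger Arithmetic.}
An existential Presburger formula is an existentially quantified
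Boolean combination of linear inequalities over integer variables.
Satisfiability of such formulas is in \NP~\cite{BT76}. A \emph{linear
set} is a set
$\{\vec b+\sum_{i\in[r]}\lambda_i\vec p_i:\lambda_i\in\nat\}$ with
\emph{base} $\vec b\in\zint^d$ and \emph{periods}
$\vec p_1,\dots,\vec p_r\in\zint^d$.

\subsubsection*{Monoids.}
By $\gen{X}$ we denote the submonoid generated by $X$. Matrix monoids
always contain $I$. A \emph{variety} is a non-empty class of monoids
closed under submonoids, homomorphic images and finite direct
products. This covers both pseudovarieties of finite monoids and
classes defined by identities.

A monoid $M$ is \emph{$\cR$-trivial} if $xyz=x$ implies $xy=x$ for all
$x,y,z\in M$. The \emph{height} of $M$ is the supremum of all $n$ for
which there are $x_1,\dots,x_n\in M$ with
$x_1\cdots x_{t-1}\neq x_1\cdots x_t$ for every $t\in[n]$.

\begin{definition}
  For $k\ge1$, the \emph{countdown monoid} is
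  $C_k=\gen{T_1,\dots,T_k}\subseteq\zint^{k\times k}$, where
  \[
    T_i\vec e_j=\vec e_i\ \text{ for } j<i,\qquad
    T_i\vec e_i=\vec 0,\qquad
    T_i\vec e_j=\vec e_j\ \text{ for } j>i.
  \]
  A variety $\V$ is \emph{tame} if $(\nat,+)\notin\V$, every finite
  monoid in $\V$ is $\cR$-trivial, and $C_k\notin\V$ for some $k$.
\end{definition}

The name comes from the action on row vectors. The vector $uT_i$
arises from $u$ by copying $u(i)$ to all positions $j<i$ and then
setting position $i$ to zero. Read $u\in\{0,1\}^k$ as the number
$\sum_j u(j)2^{j-1}$. No $T_i$ increases this number, so $C_k$ is
finite and $\cR$-trivial. If $i$ is the lowest position with $u(i)=1$,
then $T_i$ subtracts exactly one. Hence $C_k$ has height at least
$2^k-1$.

\subsubsection*{Integer Register Machines.}
We use the model of~\cite{HH14}, which later papers call affine
\ZVASS.

\begin{definition}
  An \emph{integer register machine (\ZRM)}
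  $\cA=(Q,\Sigma,d,\Delta,\tau)$ consists of finite sets $Q$ of states
  and $\Sigma$ of letters, a dimension $d\ge1$, transitions
  $\Delta\subseteq Q\times\Sigma\times Q$, and for each $a\in\Sigma$ a
  map $\tau(a):\vec v\mapsto A_a\vec v+\vec b_a$ with
  $A_a\in\zint^{d\times d}$ and $\vec b_a\in\zint^d$. Its
  \emph{monoid} is $M(\cA)=\gen{A_a:a\in\Sigma}$. It is a
  \emph{\ZRM$(\V)$} if $M(\cA)\in\V$.
\end{definition}

A transition $(q,a,q')$ leads from the configuration $q(\vec v)$ to
$q'(\tau(a)(\vec v))$, and $\to^*$ denotes reachability in any number
of steps. We extend $\tau$ to words by executing letters from left to
right. Numbering the letters from the \emph{end} of the word, we have
\begin{equation}\label{eq:effect}
  \tau(a_n\cdots a_1)(\vec v)=A_{a_1}\cdots A_{a_n}\vec v
  +\sum\nolimits_{t\in[n]}A_{a_1}\cdots A_{a_{t-1}}\vec b_{a_t}.
\end{equation}
Let $\mathit{reach}(\cA,q(\vec v))$ be the set of all $\vec v'$ such
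that $q(\vec v)\to^*q'(\vec v')$ for some $q'$. For a fixed variety
$\V$, we consider the following problems. Membership of the monoids in
$\V$ is a promise on the input.

\medskip
\noindent\underline{\textsc{\ZRM$(\V)$
    Reachability/Coverability/Inclusion}}
\begin{description}
\item[INPUT:] \ZRM$(\V)$ $\cA$ and $\cB$ of equal dimension,
  configurations $q(\vec v)$ and $q'(\vec v')$ of $\cA$, and a
  configuration $p(\vec w)$ of $\cB$.
\item[QUESTION:] \emph{Reachability:} decide whether
  $q(\vec v)\to^*q'(\vec v')$.\\
  \emph{Coverability:} decide whether $q(\vec v)\to^*q'(\vec z)$ for
  some $\vec z\ge\vec v'$.\\
  \emph{Inclusion:} decide whether
  $\mathit{reach}(\cA,q(\vec v))\subseteq\mathit{reach}(\cB,p(\vec w))$.
\end{description}

\begin{theorem}\label{thm:main}
  Let $\V$ be a variety. Reachability and coverability in \ZRM$(\V)$
  are
  \begin{enumerate}[(i)]
  \item \NP-complete if $\V$ is tame;
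  \item \PSPACE-complete if $\V$ is not tame and $(\nat,+)\notin\V$;
  \item undecidable if $(\nat,+)\in\V$.
  \end{enumerate}
  Inclusion is \coNEXP-complete in cases (i) and (ii), and undecidable
  in case (iii).
\end{theorem}

\subsubsection*{Known Complexity Results.}
Every variety contains the trivial monoid, so every \ZVASS\ is a
\ZRM$(\V)$. Reachability is therefore always \NP-hard and inclusion
always \coNEXP-hard~\cite{HH14,CHH18}.

As in~\cite{HH14}, reachability reduces to coverability by running the
machine on $(\vec v,-\vec v)$ with matrices $\mathrm{diag}(A_a,A_a)$
and vectors $(\vec b_a,-\vec b_a)$. Coverability reduces to
reachability by adding a new final state with decrementing
loops. Neither reduction changes the monoid up to isomorphism, so we
need not treat coverability separately.

If $(\nat,+)\in\V$, then $\V$ contains
$\gen{\mathrm{diag}(2,1),\mathrm{diag}(1,2)}\cong(\nat^2,+)$, and
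Reichert's reduction from Post's correspondence
problem~\cite[Appendix]{HH14} applies. Starting from $(1,1)$, the
machine appends one or more pairs of words to the binary expansions of
its two counters. It then repeatedly subtracts $(1,1)$, and can arrive
at $(0,0)$ exactly if the two concatenations agree. For inclusion, add
a third counter that is incremented only on a last transition into a
sink, and compare with a machine without transitions whose
reachability set is $\{(0,0,1)\}$. This settles case~(iii).

Finally, a finitely generated monoid of rational matrices is finite if
each of its elements has only finitely many powers~\cite{MZ75}. Hence
$M(\cA)$ is finite in cases (i) and (ii).

\section{Reachability for Tame Varieties is in \NP}\label{sec:np}

We show that a long chain of products in a finite $\cR$-trivial matrix
monoid forces a pattern that we call a ladder, and that a ladder puts
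a countdown monoid into the variety. The monoid of a machine over a
tame variety therefore has polynomial height. This lets us cut every
run into polynomially many pieces, of which only the Parikh images
matter.

\begin{definition}
  A \emph{$k$-ladder} in a monoid is a sequence of elements
  $g_1,\dots,g_k$ such that
  \[
    g_jg_i=g_i\ \text{ for all } j<i,\qquad\text{and}\qquad
    g_k\cdots g_2g_1\neq g_k\cdots g_2 .
  \]
  For $k=1$, the product $g_k\cdots g_2$ is the identity.
\end{definition}

For instance, $T_1,\dots,T_k$ is a $k$-ladder in $C_k$. Indeed, for
$j<i$ the matrix $T_j$ fixes every column of $T_i$. Moreover,
$T_k\cdots T_2\vec e_1=\vec e_k$, whereas $T_1\vec e_1=\vec 0$.

We begin with some standard facts, see \emph{e.g.}~\cite{AMSV09} for
the triangular form used in~(c).

\begin{lemma}\label{lem:basic}
  Let $M$ be a finite $\cR$-trivial monoid.
  \begin{enumerate}[(a)]
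  \item The powers of every $x\in M$ are eventually constant. We
    denote their final value by $x^\infty$.
  \item If $y=x_1\cdots x_n$, then $y^\infty x=y^\infty$ for all
    $x\in\gen{x_1,\dots,x_n}$.
  \item Let $M\subseteq\rat^{d\times d}$. A product of matrices of the
    forms $x$ and $x-x^\infty$, with varying $x\in M$, is zero if at
    least $d$ of its factors have the second form.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) By finiteness, $x^n=x^nxx^{m}$ for some $n,m\ge0$, and so
  $x^nx=x^n$.

  (b) From $y^\infty x_1(x_2\cdots x_n)=y^\infty$ we get
  $y^\infty x_1=y^\infty$. Hence $y^\infty x_2\cdots x_n=y^\infty$, and
  we continue in the same way with $x_2,\dots,x_n$.

  (c) Let $M$ act linearly from the right on a non-zero vector space,
  and choose $w\neq0$ with $|wM|$ minimal. If $wx\neq0$, then
  $wxM=wM$, so $wxy=w$ for some $y\in M$. By~(b),
  $wx=w(xy)^\infty x=w(xy)^\infty=w$. Thus $w$ spans an invariant
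  line. Passing to the quotient and repeating, we find a basis of
  $\rat^d$ in which all of $M$ is triangular. By~(a), the diagonal
  entries are $0$ or $1$, so every $x-x^\infty$ is strictly
  triangular. The claim follows.\qed
\end{proof}

The next lemma is the core of the argument. Among quadratically many
non-zero products, it finds one in which we can insert the idempotent
power of the \emph{next} factor, at the price of changing the rest of
the prefix.

\begin{lemma}\label{lem:insert}
  Let $M\subseteq\rat^{d\times d}$ be a finite $\cR$-trivial monoid,
  $n=d^2+1$ and $y_1,\dots,y_n\in M$. Let $u$ be a row vector and
  $z_1,\dots,z_n\in\rat^{d\times d}$ be such that
  \[
    u\,y_1\cdots y_{t-1}\,z_t\neq0\qquad\text{for all } t\in[n].
  \]
  Then $u\,p\,y_s^\infty\,q\,z_s\neq0$ for some $s\in[n]$ and
  $p,q\in\gen{y_1,\dots,y_n}$.
\end{lemma}
\begin{proof}
  For each $t$, choose a column $\vec z_t$ of $z_t$ with
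  $uy_1\cdots y_{t-1}\vec z_t\neq0$. Write every $y_s$ in this product
  as $y_s^\infty+(y_s-y_s^\infty)$ and expand. Some term is non-zero,
  so there is a set $X_t\subseteq[t-1]$ such that $r_t\vec z_t\neq0$,
  where
  \[
    r_t=u\,f_{t,1}\cdots f_{t,t-1},\qquad
    f_{t,s}=\begin{cases}
      y_s-y_s^\infty&\text{if } s\in X_t,\\
      y_s^\infty&\text{otherwise.}
    \end{cases}
  \]
  By Lemma~\ref{lem:basic}(c), $|X_t|\le d-1$.

  Starting from $[n]$, repeatedly select the largest remaining index
  $t$ and delete $\{t\}\cup X_t$. A round deletes at most $d$ indices,
  so there are at least $d+1$ rounds. We obtain $t_0>\dots>t_d$ with
  $t_j\notin X_{t_i}$ whenever $i<j$.

  The matrix $(r_{t_i}\vec z_{t_j})_{0\le i,j\le d}$ has $d+1$ rows and
  no zero on its diagonal. Its rank is at most $d$, since the
  $\vec z_t$ lie in $\rat^d$. It is therefore not triangular, and
  $r_{t_i}\vec z_{t_j}\neq0$ for some $i<j$. Put $t=t_i$ and
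  $s=t_j$. Since $s<t$ and $s\notin X_t$, this says that
  \[
    u\,(f_{t,1}\cdots f_{t,s-1})\,y_s^\infty\,
    (f_{t,s+1}\cdots f_{t,t-1})\,\vec z_s\neq0 .
  \]
  Both bracketed products are linear combinations of elements of
  $\gen{y_1,\dots,y_n}$. Expanding them and choosing a non-zero term
  yields $p$ and $q$.\qed
\end{proof}

Each application of Lemma~\ref{lem:insert} adds one element to a
ladder.

\begin{theorem}\label{thm:height}
  A finite $\cR$-trivial monoid $M\subseteq\rat^{d\times d}$ without a
  $k$-ladder has height less than $d\,(d^2+1)^{k-1}$.
\end{theorem}
\begin{proof}
  Say that a sequence $x_1,\dots,x_n$ in $M$ \emph{moves} a row vector
  $u$ if $ux_1\cdots x_{t-1}\neq ux_1\cdots x_t$ for all $t\in[n]$. We
  prove the following by induction on $\ell\ge1$.
  \begin{quote}
    If $x_1,\dots,x_n$ moves $u$ and $n=(d^2+1)^{\ell-1}$, then there
    are $p,g_1,\dots,g_\ell\in\gen{x_1,\dots,x_n}$ with $g_jg_i=g_i$
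    for all $j<i$ and $u\,p\,g_\ell\cdots g_2\,(g_1-I)\neq0$.
  \end{quote}
  For $\ell=1$, take $p=I$ and $g_1=x_1$.

  For the step from $\ell$ to $\ell+1$, cut the sequence into $d^2+1$
  blocks of length $(d^2+1)^{\ell-1}$, and let $y_t$ be the product of
  block $t$. This block moves $uy_1\cdots y_{t-1}$. The induction
  hypothesis gives elements $p_t,g_{t,1},\dots,g_{t,\ell}$ of the
  monoid generated by block $t$ such that
  \[
    z_t=p_t\,g_{t,\ell}\cdots g_{t,2}\,(g_{t,1}-I)
    \quad\text{satisfies}\quad uy_1\cdots y_{t-1}z_t\neq0 .
  \]
  Take $s,p,q$ from Lemma~\ref{lem:insert}. Put $g_i=g_{s,i}$ for
  $i\le\ell$, and
  \[
    g_{\ell+1}=g_\ell^\infty\,q\,p_s .
  \]
  Then $g_\ell g_{\ell+1}=g_{\ell+1}$. For $j<\ell$ it follows that
  $g_jg_{\ell+1}=g_jg_\ell g_{\ell+1}=g_\ell g_{\ell+1}=g_{\ell+1}$.
  Since $g_\ell$ is a product of elements of block $s$,
  Lemma~\ref{lem:basic}(b) gives $y_s^\infty g_\ell^\infty=y_s^\infty$.
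  Hence
  \[
    u\,(p\,y_s^\infty)\,g_{\ell+1}\cdots g_2\,(g_1-I)
    =u\,p\,y_s^\infty\,q\,z_s\neq0,
  \]
  which completes the induction.

  Now let $n=(d^2+1)^{k-1}$, and suppose that some sequence of length
  $dn$ changes its prefix product at every step. Some row of the
  product, say row $i$, changes at $n$ or more steps. Deleting the
  other steps leaves a sequence that moves $\vec e_i^{\,\top}$. Its
  first $n$ elements yield a $k$-ladder, a contradiction.\qed
\end{proof}

We next show that $C_k$ is the only obstruction to excluding
$k$-ladders. The reason is that the relations $g_jg_i=g_i$ are those
of ordinal addition.

\begin{lemma}\label{lem:ladder}
  If an $\cR$-trivial monoid $M$ has a $k$-ladder, then every variety
  that contains $M$ contains $C_k$.
\end{lemma}
\begin{proof}
  Let $F$ be the monoid of ordinals below $\omega^k$ under addition,
  and let $o_i=\omega^{i-1}$ for $i\in[k]$. The relations
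  $o_j+o_i=o_i$ for $j<i$ bring any sum of the $o_i$ into its unique
  Cantor normal form $o_kn_k+\dots+o_1n_1$, so they form a
  presentation of $F$. The given ladder $g_1,\dots,g_k$ thus defines a
  morphism $\varphi:F\to M$ by $o_i\mapsto g_i$. Likewise,
  $o_i\mapsto T_i$ defines a surjective morphism $\psi:F\to C_k$.

  Call $\xi\in F$ \emph{binary} if all its digits $n_i$ are at most
  one, and let $\lfloor\xi\rfloor$ be the largest binary ordinal not
  exceeding $\xi$. We claim that
  \begin{equation}\label{eq:floor}
    \psi(\xi)=\psi(\lfloor\xi\rfloor).
  \end{equation}
  If $i$ is the largest index with $n_i\ge2$, then $\lfloor\xi\rfloor$
  arises by changing all of $n_i,\dots,n_1$ to one. Let $Z_i$ be the
  matrix that resets the first $i$ counters. We have
  $T_i^2=Z_i=T_i\cdots T_1$ and $Z_iT_j=Z_i$ for $j\le i$. Hence
  $T_i^{n_i}\cdots T_1^{n_1}=T_i\cdots T_1$, which
  proves~\eqref{eq:floor}.

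  Let $\theta=o_k+\dots+o_1$, and let $\theta'=o_k+\dots+o_2$ be its
  predecessor. Consider a non-zero binary ordinal
  $\eta=o_{i_1}+\dots+o_{i_m}$, where $i_1>\dots>i_m$, and put
  $i_{m+1}=0$. Define
  \[
    f_\eta(o_{i_r})=o_{i_r}+o_{i_r-1}+\dots+o_{i_{r+1}+1}
    \quad\text{for } r\in[m],
  \]
  and $f_\eta(o_i)=o_i$ for all other $i$. The leading term of
  $f_\eta(o_i)$ is always $o_i$, so the relations are respected and
  $f_\eta$ extends to an endomorphism of $F$. Let
  \[
    H_\eta(\xi)=(o_k+\dots+o_{i_1+1})+f_\eta(\xi).
  \]
  Then $H_\eta(\eta)=\theta$. Moreover, $H_\eta$ is strictly
  increasing, because $\xi<\zeta$ means that $\zeta=\xi+\delta$ for
  some $\delta\neq0$, and then $f_\eta(\delta)\neq0$.

  Let $\Phi:F\to M^{2^k-1}$ be the morphism whose components are the
  maps $\varphi\circ f_\eta$. We show that $\Phi(\xi)=\Phi(\zeta)$
  implies $\psi(\xi)=\psi(\zeta)$. This makes $C_k$ a homomorphic
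  image of the submonoid $\Phi(F)$ and finishes the proof.

  Suppose that $\Phi(\xi)=\Phi(\zeta)$ but $\psi(\xi)\neq\psi(\zeta)$.
  By~\eqref{eq:floor} and symmetry, we may assume
  $\lfloor\xi\rfloor<\lfloor\zeta\rfloor$. For
  $\eta=\lfloor\zeta\rfloor$ we then have $\xi<\eta\le\zeta$, and so
  \[
    H_\eta(\xi)\le\theta'<\theta\le H_\eta(\zeta).
  \]
  Consequently, there are $x,y\in M$ with
  $\varphi(\theta')=\varphi(H_\eta(\xi))\,x$ and
  $\varphi(H_\eta(\zeta))=\varphi(\theta')\,g_1y$. From
  $\Phi(\xi)=\Phi(\zeta)$ we get
  $\varphi(H_\eta(\xi))=\varphi(H_\eta(\zeta))$, and therefore
  $\varphi(\theta')=\varphi(\theta')\,g_1yx$. By $\cR$-triviality,
  $\varphi(\theta')g_1=\varphi(\theta')$. This contradicts the
  definition of a ladder.\qed
\end{proof}

It remains to turn the bound on the height into a formula. We combine
the cutting of runs from~\cite{HH14} with the backward reading
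from~\cite{BHMR21}. Put $A_\epsilon=I$ and $\vec b_\epsilon=\vec 0$,
and let $B$ be the matrix with columns $\vec b_a$ for $a\in\Sigma$.
Consider a decomposition
\[
  \gamma=\gamma_h\,c_h\,\gamma_{h-1}\cdots c_1\,\gamma_0,\qquad
  \gamma_i\in\Sigma^*,\quad c_i\in\Sigma\cup\{\epsilon\},
\]
and let $P_0=I$ and $P_i=P_{i-1}A_{c_i}$. We call the decomposition
\emph{stable} if $P_iA_a=P_i$ for every $i$ and every letter $a$ of
$\gamma_i$.

\begin{lemma}\label{lem:stable}
  If $M(\cA)$ has height at most $h$, then every word $\gamma$ has a
  stable decomposition as above. For every stable decomposition,
  $\tau(\gamma)(\vec v)=\vec w_0$, where
  \[
    \vec w_h=\vec v+B\pi(\gamma_h),\qquad
    \vec w_{i-1}=A_{c_i}\vec w_i+\vec b_{c_i}+B\pi(\gamma_{i-1}).
  \]
\end{lemma}
\begin{proof}
  Read $\gamma$ from right to left, and at each letter $a$ multiply
  the current product on the right by $A_a$. At most $h$ letters
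  change the product. Take them as $c_1,c_2,\dots$ and pad with empty
  words.

  For the second claim, stability gives
  $P_i\tau(\gamma_i)(\vec x)=P_i(\vec x+B\pi(\gamma_i))$ for all
  $\vec x$. Let $\vec x_i$ be the actual counter vector at the end of
  $\gamma_i$. Then $P_h\vec x_h=P_h\vec w_h$. If
  $P_i\vec x_i=P_i\vec w_i$, then
  \[
    P_{i-1}\vec x_{i-1}
    =P_i\vec x_i+P_{i-1}\bigl(\vec b_{c_i}+B\pi(\gamma_{i-1})\bigr)
    =P_{i-1}\vec w_{i-1}.
  \]
  Since $P_0=I$, we arrive at $\vec x_0=\vec w_0$.\qed
\end{proof}

\begin{theorem}\label{thm:formula}
  Let $\V$ be a fixed tame variety. From a \ZRM$(\V)$ $\cA$ and states
  $q,q'$, one can compute in polynomial time an existential Presburger
  formula $\Psi(\vec v,\vec v')$ that holds exactly if
  $q(\vec v)\to^*q'(\vec v')$.
\end{theorem}
\begin{proof}
  Fix $k$ with $C_k\notin\V$. The monoid $M(\cA)$ is finite and
  $\cR$-trivial, and it has no $k$-ladder by Lemma~\ref{lem:ladder}. By
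  Theorem~\ref{thm:height}, its height is at most $h=d(d^2+1)^{k-1}$.

  Identify states with numbers. By Seidl \emph{et al.}~\cite{SSMH04},
  one can compute in polynomial time an existential formula
  $\chi(s,t,\vec\alpha)$ saying that the automaton $(Q,\Sigma,\Delta)$
  has a path from $s$ to $t$ whose label has Parikh image
  $\vec\alpha$. Let
  $\Delta_\epsilon=\Delta\cup\{(r,\epsilon,r):r\in Q\}$. The formula
  $\Psi$ existentially quantifies $s_i$, $t_i$ and the entries of
  $\vec\alpha_i$, $\vec w_i$ and $P_i$ for $0\le i\le h$, and asserts
  \begin{align*}
    &s_h=q\ \wedge\ t_0=q'\ \wedge\ P_0=I\ \wedge\
      \vec w_h=\vec v+B\vec\alpha_h\ \wedge\ \vec w_0=\vec v'\\
    &\wedge\bigwedge_{0\le i\le h}\Bigl(\chi(s_i,t_i,\vec\alpha_i)\wedge
      \bigwedge_{a\in\Sigma}
      \bigl(\vec\alpha_i(a)=0\vee P_iA_a=P_i\bigr)\Bigr)\\
    &\wedge\bigwedge_{i\in[h]}\ \bigvee_{(r,c,r')\in\Delta_\epsilon}
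      \bigl(t_i=r\wedge s_{i-1}=r'\wedge P_i=P_{i-1}A_c\\[-2mm]
    &\hspace{36mm}\wedge\
      \vec w_{i-1}=A_c\vec w_i+\vec b_c+B\vec\alpha_{i-1}\bigr).
  \end{align*}
  Every product here has a constant factor, so all constraints are
  linear. The size of $\Psi$ is polynomial in $h$ and the size of
  $\cA$. Its solutions describe paths from $q$ to $q'$ together with a
  stable decomposition of their label, so $\Psi$ is correct by
  Lemma~\ref{lem:stable}.\qed
\end{proof}

This proves Theorem~\ref{thm:main}(i). The following criterion makes
tameness easy to check in examples.

\begin{corollary}\label{cor:identity}
  A variety of finite $\cR$-trivial monoids is tame exactly if, for
  some $k$, its members satisfy the identity
  \[
    g_k\cdots g_2g_1=g_k\cdots g_2,\qquad\text{where }
    g_1=x_1\text{ and } g_{i+1}=g_i^\infty x_{i+1}.
  \]
\end{corollary}
\begin{proof}
  For any values of the $x_i$ we have $g_ig_{i+1}=g_{i+1}$, and hence
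  $g_jg_i=g_i$ for $j<i$. Every sequence satisfying these relations
  arises in this way, by taking $x_i=g_i$. So the identity says that
  there is no $k$-ladder. Now use Lemma~\ref{lem:ladder} and the
  ladder in $C_k$.\qed
\end{proof}

\begin{example}
  Finite commutative monoids in which powers are eventually constant
  are $\cR$-trivial, and so are monoids satisfying $xyx=xy$. In both
  cases $g_1g_2=g_2$ implies $g_2g_1=g_2$. Both varieties therefore
  omit $C_2$ and are tame. Each of them contains all monoids of
  resets.

  The variety generated by one finite $\cR$-trivial monoid $M$ is tame
  as well. To see this, take a $k$-ladder in $M$ and suppose that
  $p=g_k\cdots g_{i+1}$ satisfies $pg_i=p$. Then $pg_jg_i=p$ and thus
  $pg_j=p$ for all $j<i$, which is impossible in a ladder. By
  $\cR$-triviality, the $k+1$ prefixes of $g_k\cdots g_1$ are pairwise
  distinct, so $k<|M|$. Hence $M$ satisfies the identity of
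  Corollary~\ref{cor:identity} for $k=|M|$, and the variety inherits
  it.
\end{example}

\begin{remark}\label{rem:grammars}
  The finite control enters $\Psi$ only through $\chi$ and the
  one-step relation. Both have polynomial-time computable existential
  definitions also when states are replaced by the multisets of
  non-terminals of a context-free commutative
  grammar~\cite[Prop.~7]{CHH18}. So the \NP\ upper bound
  of~\cite{CHH18} likewise extends from resets to every tame variety.
\end{remark}

\section{Reachability for All Other Varieties is \PSPACE-hard}
\label{sec:hard}

We simulate Boolean variables by products of matrices. As in the lower
bounds of~\cite{BHMR21,BR21,KH26}, the machine guesses the outcome of
each test, and wrong guesses accumulate in the counters. The additional
observation we need is that a variable only has to survive
exponentially many changes, which a countdown can provide.

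\begin{definition}
  A \emph{switch} consists of a finite set $G\subseteq\zint^{m\times m}$,
  an integer row vector $u$ and an integer column vector $\vec c$ such
  that $u\vec c=0$ and $uP\vec c\in\{0,1\}$ for all $P\in\gen G$. It
  \emph{lasts $N$ changes} if there is a sequence $A_1,A_2,\dots$ in
  $G$ along which the value $uA_1\cdots A_t\vec c$, for
  $t=0,1,\dots$, changes at least $N$ times.
\end{definition}

\begin{lemma}\label{lem:switch}
  Let $\V$ be a fixed variety that is not tame, with
  $(\nat,+)\notin\V$. Given $N$ in binary, one can compute in
  polynomial time a switch with $\gen G\in\V$ that lasts $N$ changes.
\end{lemma}
\begin{proof}
  Suppose first that some finite $M\in\V$ is not $\cR$-trivial, say
  $xyz=x$ and $xy\neq x$. Index coordinates by $M$, and represent $M$
  faithfully by the matrices $\rho(g)$ with
  $\vec e_f^{\,\top}\rho(g)=\vec e_{fg}^{\,\top}$. Take
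  $G=\{\rho(y),\rho(z)\}$, $u=\vec e_x^{\,\top}$ and
  $\vec c=\vec e_{xy}$. Alternating $\rho(y)$ and $\rho(z)$ changes the
  value at every step, so this fixed switch works for all $N$.

  Otherwise, $\V$ contains every $C_k$. Take
  $k=\lceil\log_2(N+2)\rceil$, $G=\{T_1,\dots,T_k\}$,
  $u=(0,1,\dots,1)$ and $\vec c=\vec e_1$. The value $uP\vec c$ is the
  parity of the number represented by $uP$. Counting down from $2^k-2$
  to zero changes it $2^k-2\ge N$ times.\qed
\end{proof}

\begin{theorem}\label{thm:hard}
  If the variety $\V$ is not tame and $(\nat,+)\notin\V$, then
  reachability in \ZRM$(\V)$ is \PSPACE-hard.
\end{theorem}
\begin{proof}
  A \emph{Boolean program} is a directed graph with a source and a
  target, together with $n$ Boolean variables that are initially
  zero. An edge is labeled by $\mathsf{skip}$, by $\mathsf{guess}(j)$,
  which gives variable $j$ an arbitrary value, or by
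  $\mathsf{test}(j,\beta)$, which can be taken only if variable $j$
  equals $\beta$. An assignment is a guess followed by a test, so these
  programs simulate linear bounded automata. Deciding whether the
  target can be reached from the source is therefore \PSPACE-hard. If
  it can, then $N=2^n\cdot(\text{number of nodes})$ steps suffice.

  Let $(G,u,\vec c)$ be the switch from Lemma~\ref{lem:switch} for
  this $N$, and let $m$ be its dimension. Add one coordinate by putting
  $\hat P=\mathrm{diag}(P,1)$, $\hat u=(u,1)$, $\vec c_0=(\vec c,0)$
  and $\vec c_1=(-\vec c,1)$. For $P\in\gen G$ and $\beta\in\{0,1\}$,
  \begin{equation}\label{eq:error}
    \hat u\hat P\vec c_\beta=
    \begin{cases}
      0&\text{if } uP\vec c=\beta,\\
      1&\text{otherwise.}
    \end{cases}
  \end{equation}

  First expand the program. Replace each edge $\mathsf{guess}(j)$ by a
  new node that is entered and left by $\mathsf{skip}$ edges and has a
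  loop $\mathsf{apply}(j,A)$ for every $A\in G$. The machine $\cA$ has
  $n$ blocks of $m+1$ counters, and its control graph is the expanded
  program with all edges \emph{reversed}. An edge
  $\mathsf{apply}(j,A)$ multiplies block $j$ by $\hat A$, an edge
  $\mathsf{test}(j,\beta)$ adds $\vec c_\beta$ to block $j$, and
  $\mathsf{skip}$ has no effect.

  We also add a transition without effect from the source to a new
  state $q_f$. Loops at $q_f$ add $\pm(\vec e_i-u(i)\vec e_{m+1})$, for
  $i\in[m]$, to any one block. These vectors generate
  $\{\vec x\in\zint^{m+1}:\hat u\vec x=0\}$. The construction takes
  polynomial time, and $M(\cA)\in\V$ because $M(\cA)$ embeds into the
  direct power $\gen G^n$.

  Consider a path from the source to the target in the expanded
  program. At any point of it, let the \emph{value} of variable $j$ be
  $uP\vec c$, where $P$ is the product, in the order of the path, of the
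  matrices on the preceding edges $\mathsf{apply}(j,\cdot)$. Let $\cA$
  traverse this path backwards, starting with all counters zero.
  By~\eqref{eq:effect}, the final content $\vec v_j$ of block $j$ is
  the sum of the vectors $\hat P\vec c_\beta$ over all occurrences of
  edges $\mathsf{test}(j,\beta)$, with $P$ taken at that occurrence.
  By~\eqref{eq:error}, $\hat u\vec v_j$ is the number of tests of
  variable $j$ that disagree with its value. Hence $\cA$ reaches
  $q_f(\vec 0)$ from the target with counters $\vec 0$ exactly if there
  is a path on which all tests agree.

  Such a path gives an execution of the program, since the value of
  variable $j$ starts at zero and changes only within the replacement
  of an edge $\mathsf{guess}(j)$. Conversely, an execution with at most
  $N$ steps changes each variable at most $N$ times. For each variable
  separately, follow a sequence witnessing that the switch lasts $N$
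  changes, and advance to its next change whenever the execution
  changes that variable. All tests on the resulting path agree.\qed
\end{proof}

In particular, reachability is \PSPACE-hard for the variety of all
finite $\cR$-trivial monoids.

\section{Inclusion and Reachability for Finite Monoids}\label{sec:finite}

The remaining upper bounds of Theorem~\ref{thm:main} hold uniformly
for all finite monoids.

\begin{theorem}\label{thm:finite}
  For integer register machines whose monoids are finite, inclusion is
  in \coNEXP\ and reachability is in \PSPACE.
\end{theorem}

Removing the matrices costs exponentially many states but no
additional counters. We exploit this through a description of Parikh
images that is exponential only in the size of the alphabet. We need
two results from the literature.

\begin{lemma}[{\cite[Thm.~13]{AGLSW26}}]\label{lem:bits}
  If $X\subseteq\zint^{d\times d}$ has entries of at most $s$ bits and
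  $\gen X$ is finite, then the entries of all matrices in $\gen X$ have
  $O(d^7(s+\log d))$ bits.
\end{lemma}

\begin{lemma}[{\cite[Thm.~4.1]{To10}}]\label{lem:parikh}
  The Parikh image of a non-deterministic automaton with $n$ states and
  $k$ letters is a union of linear sets with at most $k$ periods each,
  where periods have entries at most $n$ and bases have entries
  $O(n^{3k+5}k^{4k+6})$. This union is computable in time
  $2^{O(k^2\log(kn))}$.
\end{lemma}

\begin{lemma}\label{lem:linear}
  Given $\cA$ with $M(\cA)$ finite, a configuration $q(\vec v)$ and a
  state $q'$, let $S=\{\vec x:q(\vec v)\to^*q'(\vec x)\}$.
  \begin{enumerate}[(a)]
  \item In exponential time, one can write $S$ as a union of linear
    sets, each having linearly independent periods.
  \item Every $\vec x\in S$ is reached by a run whose length is
    exponential in the combined size of the input and $\vec x$.
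  \end{enumerate}
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:bits}, $M(\cA)$ has exponentially many elements,
  with exponential entries, and it can be computed in exponential time.
  As in~\cite{BHMR21}, form a graph on $Q\times M(\cA)$ and one extra
  end node. For $(r,a,r')\in\Delta$ and $P\in M(\cA)$, it has an edge
  from $(r',P)$ to $(r,PA_a)$ of weight $P\vec b_a$. It also has an edge
  of weight $P\vec v$ from each $(q,P)$ to the end node.
  By~\eqref{eq:effect}, $S$ is the set of total weights of paths from
  $(q',I)$ to the end node.

  Replace each edge by a path spelling a shortest non-empty word over
  the $2d$ letters $\pm\vec e_1,\dots,\pm\vec e_d$ whose sum is the
  weight of the edge. This gives an automaton with exponentially many
  states. The set $S$ is the image of its Parikh image under the linear
  map $\sigma:\zint^{2d}\to\zint^d$ that sums the letters. By
  Lemma~\ref{lem:parikh}, we can compute the Parikh image in
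  exponential time as a union of linear sets with exponential entries
  and at most $2d$ periods each.

  Consider one of them, with base $\vec b$ and periods
  $\vec p_1,\dots,\vec p_r$. We apply a standard exchange argument. Let
  $W\ge1$ bound the absolute values of the entries of the
  $\sigma(\vec p_i)$, and put $K=d!\,W^d$. For a vector
  \[
    \vec x=\sigma(\vec b)+\sum\nolimits_{i\in[r]}\lambda_i\sigma(\vec p_i),
  \]
  choose $\vec\lambda\in\nat^r$ lexicographically least, and let
  $J=\{i:\lambda_i\ge K\}$. The family $(\sigma(\vec p_i))_{i\in J}$ is
  linearly independent. Otherwise, Cramer's rule would give a non-zero
  integer vector $\vec\mu$ supported on $J$, with all $|\mu_i|\le K$ and
  $\sum_i\mu_i\sigma(\vec p_i)=\vec 0$. Both $\vec\lambda+\vec\mu$ and
  $\vec\lambda-\vec\mu$ would lie in $\nat^r$ and represent $\vec x$,
  and one of them is smaller than $\vec\lambda$.

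  For (a), enumerate all $J$ with independent $(\sigma(\vec p_i))_{i\in J}$
  and all values $\lambda_i<K$ for $i\notin J$. There are at most
  $(K+1)^{2d}$ choices. Each gives the linear set with base
  $\sigma(\vec b)+\sum_{i\notin J}\lambda_i\sigma(\vec p_i)$ and periods
  $\sigma(\vec p_i)$ for $i\in J$.

  For (b), the $\lambda_i$ with $i\in J$ form the unique solution of a
  linear system determined by $\vec x$ and the other $\lambda_i$. By
  Cramer's rule they are exponential. So
  $\vec b+\sum_i\lambda_i\vec p_i$ is the Parikh image of an accepted
  word of exponential length, and the corresponding run of $\cA$ is no
  longer than this word.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
  If $q(\vec v)\to^*q'(\vec v')$, then Lemma~\ref{lem:linear}(b) gives a
  run of exponential length. By~\eqref{eq:effect} and
  Lemma~\ref{lem:bits}, its counter values have polynomially many bits.
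  It can be guessed step by step in polynomial space, so reachability is
  in \PSPACE\ by Savitch's theorem.

  For inclusion, apply Lemma~\ref{lem:linear}(a) to both machines and
  all choices of $q'$. This writes the two reachability sets as
  $\bigcup_iL_i$ and $\bigcup_jL'_j$. Inclusion fails exactly if
  \begin{equation}\label{eq:noninclusion}
    \exists\vec x.\ \Bigl(\bigvee\nolimits_i\vec x\in L_i\Bigr)\wedge
    \bigwedge\nolimits_j\vec x\notin L'_j .
  \end{equation}
  Independence of the periods makes each condition $\vec x\notin L'_j$
  existential. Let $L'_j$ have base $\vec b$ and periods
  $\vec p_1,\dots,\vec p_r$. Complete the periods by unit vectors to the
  columns of an invertible matrix $D$, and let $\delta=|\det D|$. For
  every $\vec x\in\zint^d$ there is exactly one $\vec y\in\zint^d$ with
  $D\vec y=\delta(\vec x-\vec b)$. We have $\vec x\notin L'_j$ exactly
  if this $\vec y$ satisfies
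  \[
    \bigvee_{i>r}\vec y(i)\neq0\ \vee\
    \bigvee_{i\le r}\bigl(\vec y(i)<0\ \vee\
    \exists z.\ 0<\vec y(i)-\delta z<\delta\bigr).
  \]
  Thus \eqref{eq:noninclusion} is an existential Presburger sentence
  that can be computed in exponential time. Its truth can be decided in
  \NEXP.\qed
\end{proof}

Together with Theorems~\ref{thm:formula} and~\ref{thm:hard}, this
completes the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}

The \NP\ upper bound for \ZVASS\ with resets extends to all tame
varieties of matrix monoids, and to no other variety unless
$\NP=\PSPACE$. Among finite monoids there are just two sources of
hardness: products that can return to an earlier value, and countdowns
of unbounded length. Inclusion is insensitive to both and stays
\coNEXP-complete.

Our classification depends only on the abstract monoids in a variety.
Particular matrix representations of monoids from a hard variety may
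still be easy, as the results of~\cite{KH26} show, and we leave open a
classification that accounts for both aspects. We also do not know the
optimal exponent in Theorem~\ref{thm:height}.

\end{document}
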